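# Asymptotically Tight Bounds on the Worst-Case Outage Fraction of Online Electricity Scheduling in Supply-Limited Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality of service in electricity (QoSE) of a microgrid resident is the fraction of its elastic requests that is denied. We ask what QoSE an online scheduler can guarantee when supply is limited and the inputs are arbitrary. There are $N$ residents on a single bus, with divisible requests and a common tolerance $\delta$. The only assumption on the input is that a clairvoyant scheduler without storage could keep every running outage fraction at most $\delta$. Let $u=\sqrt{2\ln N\,\ln(1/(1-\delta))}$. We prove that no online policy can guarantee every resident a served fraction above $(1+u)e^{-u}$. This holds even in the long run, with randomization and any finite storage. We then give a deterministic online algorithm whose guarantee holds in every slot and matches this limit asymptotically. Its outage bound is optimal up to a factor $1+o(1)$ as $N\to\infty$, uniformly in $\delta$. Its served fraction is optimal up to a factor that depends only on $\delta$ and tends to one as $\delta\to0$.

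## I. Introduction

A microgrid (MG) that relies on renewable generation must sometimes refuse part of its demand. Huang, Mao and Nelms [1] proposed a contract for this situation. Basic usage is always served, while at most a fraction $\delta$ of each resident's *quality usage* may be denied. The denied fraction is called the QoSE. They enforce the contract with one virtual queue per resident and state a hard outage bound that does not depend on the number of residents. They also describe their algorithm as robust to non-ergodic inputs.

That bound rests on buying more energy whenever a queue is long [1, Appendix B]. This step is unavailable in islanded mode or when the tie line is saturated. The microgrid control center (MGCC) must then choose whom to deny, without knowing who will need the outage allowance later.

In this paper, we determine how far a hard QoSE guarantee can be extended to this case. We consider $N\ge2$ residents on one bus, with divisible requests and a common tolerance $\delta$. We allow every input on which a clairvoyant scheduler without storage can honor all contracts at all times. Let $\sigma^*$ be the best fraction of its cumulative requests that an online policy can guarantee to every resident at all times. Write

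$$\theta=1-\delta,\qquad \lambda=\ln\frac1\theta,\qquad \psi(s)=(1+s)e^{-s}.$$

Our main result is that, for all $N\ge2$ and $0<\delta<1$,

$$\theta^{9}\,\psi\big(\sqrt{2\lambda\ln N'}\big)\;\le\;\sigma^*\;\le\;\psi\big(\sqrt{2\lambda\ln N}\big),\qquad N'=160N(7+\ln N)^2. \tag{1}$$

When $N\to\infty$ and $\delta\ln N\to0$, the best QoSE $1-\sigma^*$ is asymptotic to $\delta\ln N$. This is the factor known from online load balancing [2], although here the capacities, namely the outage allowances, grow online without bound. For fixed $\delta$ the behavior is different:

$$\sigma^*=\Theta\Big(\sqrt{\ln N}\;e^{-\sqrt{2\lambda\ln N}}\Big).$$

Thus the guarantee vanishes as the MG grows, but more slowly than any power of $N$. For the 500 residents and the 7% contract simulated in [1], every online policy can be forced to an outage fraction above 29%.

The impossibility result uses nested groups of residents and phases of geometrically growing length. The algorithm gives each resident a bid and one virtual queue for every bid level. We analyze it with a family of Lyapunov functions, each focused on one scale of cumulative demand. This removes all dependence on the horizon and on the request sizes.

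Section II presents the model, the virtual queues and the Lyapunov functions. Section III proves the impossibility result and analyzes the algorithm. Section IV evaluates the bounds, Section V discusses related work, and Section VI concludes. The lemmas are proved in the appendices.

**Table I. Notation**

| Symbol | Description |
|---|---|
| $N$, $\delta$ | number of residents, outage tolerance |
| $\theta$, $\lambda$, $u$ | $1-\delta$, $\ln(1/\theta)$, $\sqrt{2\lambda\ln N}$ |
| $P(t)$ | energy available for quality usage in slot $t$ |
| $\alpha_n(t)$, $p_n(t)$ | request and service of resident $n$ |
| $A_n(t)$, $S_n(t)$ | their sums over slots $1,\dots,t$ |
| $\mu_n(t)$ | bid of resident $n$ |
| $c_n(t,w)$, $o_n(t,w)$ | virtual queue and its shortfall at bid level $w$ |
| $m$, $\gamma$ | parameters of the algorithm |
| $V_n(t)$ | Lyapunov function of resident $n$ |

## II. System Model and Problem Formulation

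### A. System Model

*1) Energy supply and demand model.* Time is slotted, $t=1,2,\dots$. At the start of slot $t$, the MGCC observes the requests $\alpha_n(t)\ge0$ and the supply $P(t)\ge0$ left after basic usage. The supply includes whatever can be imported, and unused energy may be curtailed. The MGCC chooses $p(t)$ from

$$\mathcal P(t)=\Big\{p:\ 0\le p_n\le\alpha_n(t),\ \ \sum_n p_n\le P(t)\Big\}. \tag{2}$$

We call this the *single-bus model* and use it unless stated otherwise. In the *network model*, $\mathcal P(t)$ is any nonempty compact convex subset of $\prod_n[0,\alpha_n(t)]$, revealed at the start of the slot. We study QoSE alone and do not charge for energy.

*2) Energy storage model.* Neither our algorithm nor the clairvoyant benchmark uses storage. In the impossibility result, the online policy may have batteries of any finite total capacity $E$. We use only the fact that, over any interval, total service then exceeds total supply by at most $E$.

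### B. Problem Formulation

An input is *admissible* if there are $p^*(t)\in\mathcal P(t)$, chosen with knowledge of the whole input, such that

$$\sum_{\tau\le t}\big(\alpha_n(\tau)-p^*_n(\tau)\big)\le\delta A_n(t)\qquad\text{for all }n,t. \tag{3}$$

An online policy knows $N$, $\delta$ and the input so far. It *guarantees* $\sigma$ if $S_n(t)\ge\sigma A_n(t)$ for all $n$ and $t$ on every admissible input. The supremum of such $\sigma$ is $\sigma^*$.

*Virtual queues.* In each slot the MGCC computes a bid $\mu_n(t)\ge0$ for each resident. Bids are internal priorities and involve no payment. For every level $w>0$, let $c_n(0,w)=0$ and

$$c_n(t,w)=c_n(t-1,w)+\delta\alpha_n(t)-\alpha_n(t)\mathbf 1\{\mu_n(t)>w\}+o_n(t,w). \tag{4}$$

Here the *shortfall* $o_n(t,w)$ is the least nonnegative number that makes $c_n(t,w)\ge0$.

The queue records the allowance that would remain if the resident were denied as much as (3) permits, but only in slots where its bid exceeds $w$. The shortfall is therefore service that even the clairvoyant cannot avoid.

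**Lemma 1.** *If $p^*$ satisfies (3), then for any bids and all $n,t,w$,*

$$\sum_{\tau\le t}o_n(\tau,w)\le\sum_{\tau\le t}\mathbf 1\{\mu_n(\tau)>w\}\,p_n^*(\tau).$$

### C. Lyapunov Optimization

Fix parameters $0<m<1$ and $0\le\gamma<1$. A requesting resident with cumulative request $x$ will bid in $[m/x,1/x]$. For $y\ge m\sqrt\theta$, define

$$v(y)=\sqrt{\lambda^2+2\lambda\ln(y/m)},\qquad T(y)=\frac{y\,e^{v(y)}}{\sqrt\theta},\qquad T_x(w)=\frac{T(xw)}{x}.$$

Note that $T_x(w)>w$, and that $T_x(w)$ increases in both $x$ and $w$. We use the constants

$$\kappa=\theta-\frac{\delta\sqrt\theta}{\lambda}\,\psi(v(1)),\qquad \rho=(1+\gamma)m^{-\gamma},\qquad r=\theta-\rho(\kappa+\delta\gamma). \tag{5}$$

The function $T$ is chosen so that one constant works at every bid in the following inequality.

**Lemma 2.** *For every $Y\in[m,1]$,*

$$\theta\int_m^Y\Big(1-\frac{Y}{T(y)}\Big)^+dy+\delta\int_Y^1\frac{Y}{T(y)}\,dy\le\kappa Y .$$

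The analysis has one more parameter, $w_*>0$, which the algorithm does not use. Put

$$h(w)=\min\{w/w_*,\,w_*/w\}^{\gamma},\qquad H(w)=w\,h(w),\qquad H(0)=0.$$

The function $H$ is increasing, and for almost every $w$,

$$H'(w)\le(1+\gamma)h(w)\le\rho\,h(\tilde w)\qquad\text{whenever }w\le \tilde w\le w/m. \tag{6}$$

For a resident with $x=A_n(t)>0$, $S=S_n(t)$ and $c=c_n(t,\cdot)$, define

$$F(b)=\rho\int_{m/x}^{1/x}c(w)\,\frac{H(\min\{b,T_x(w)\})}{T_x(w)}\,dw+H(b)(rx-S),\qquad V_n(t)=\max_{0\le b\le1/x}F(b). \tag{7}$$

If $x=0$, set $F\equiv0$ and $V_n(t)=0$. Taking $b=0$ shows that $V_n(t)\ge0$. Taking $b=1/x$ shows that

$$V_n(t)\ge r-\frac{S_n(t)}{A_n(t)}\qquad\text{if }w_*=1/A_n(t). \tag{8}$$

## III. Asymptotically Optimal Electricity Scheduling

### A. Limits of Online Scheduling

For integers $1=n_0\le n_1\le\dots\le n_J=N$, put $n_{-1}=0$ and

$$\Gamma=\theta^{J+1}+\delta\sum_{j=1}^J\theta^j\,\frac{n_{j-1}}{n_j}. \tag{9}$$

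**Lemma 3.** *For every $N\ge2$ and $0<\delta<1$, the integers can be chosen so that $\Gamma\le\psi(u)$.*

**Theorem 1.** *Fix integers as in (9). For every online policy, possibly randomized and with any finite storage, there is an admissible single-bus input with requests in $\{0,1\}$ on which every $A_n(t)\to\infty$ and*

$$\mathbb E\Big[\min_n\ \liminf_{t\to\infty}\frac{S_n(t)}{A_n(t)}\Big]\le\Gamma .$$

*In particular, $\sigma^*\le\psi(u)$.*

*Proof.* We first build one random epoch of $M$ slots. Let $t_0=M$ and $t_{j+1}=\lceil\theta t_j\rceil$, so that $\theta^jM\le t_j\le\theta^jM+1/\delta$. Let $R_J$ be the set of all residents. For $j=J,\dots,1$, let $R_{j-1}$ be a uniformly random subset of $R_j$ of size $n_{j-1}$. Put $R_{-1}=\emptyset$. The input is as follows.

- In slots $1,\dots,t_{J+1}$, every resident requests one unit and the supply is $N$.
- Phases $j=J,\dots,0$ follow in this order. Phase $j$ consists of the slots in $(t_{j+1},t_j]$. In each of them, the members of $R_j$ request one unit, the others request nothing, and the supply is $n_{j-1}$.

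The clairvoyant serves everyone at first and serves $R_{j-1}$ in phase $j$. A resident in $R_j\setminus R_{j-1}$ is then served until $t_{j+1}$, denied until $t_j$, and silent afterwards. Since $t_{j+1}\ge\theta t_j$, condition (3) holds.

Call the member of $R_0$ the *target*. Given the input and the policy's decisions up to the end of phase $j$, the target is uniform in $R_j$. The total service in that phase is at most $(t_j-t_{j+1})n_{j-1}+E$. Hence the target's expected service in the epoch is at most

$$t_{J+1}+\sum_{j=0}^J\frac{(t_j-t_{j+1})n_{j-1}+E}{n_j}=\Gamma M+O(1),$$

where the error is bounded independently of $M$. The target requests $M$ units.

Now concatenate independent epochs whose lengths satisfy $M_k/(M_1+\dots+M_{k-1})\to\infty$. Every realization is admissible, and every $A_n(t)\to\infty$. At the end of epoch $k$ we have $\mathbb E[\min_nS_n/A_n]\le\Gamma+o(1)$. Fatou's lemma gives the claimed bound for the random input, and hence for at least one realization. The last assertion follows from Lemma 3. ∎

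The last phase has zero supply, as may happen in islanded mode. If a tie line always offers up to $q$ units, with $q$ a positive integer at most $N/2$, apply the construction to blocks of $q$ residents and omit phase 0. The supply is then never below $q$, and the bound becomes $\theta^{-1}\psi\big(\sqrt{2\lambda\ln\lfloor N/q\rfloor}\big)$.

The rule of [1] is far from the limit in Theorem 1. Without storage or trading, it serves residents in decreasing order of $Z_n+\alpha_n$, where $Z_n\leftarrow[Z_n-\delta\alpha_n]^++\alpha_n-p_n$. Consider two residents with unit requests.

1. Resident 1 requests alone and is fully served for a long time.
2. It continues to request through $k$ slots of zero supply, after which $Z_1\ge\theta k$.
3. Both residents request for $\lfloor\theta k/2\rfloor$ slots, with supply one.

Throughout the third stage $Z_1>Z_2$, so resident 2 receives nothing. If the first stage is long enough, the clairvoyant can serve resident 2 instead and still satisfy (3). So that rule guarantees no positive fraction, even for $N=2$.

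### B. MG Scheduling Algorithm

Consider a resident with $a=\alpha_n(t)>0$, and let $x=A_n(t)$, which includes the current request. For a tentative bid $b\in[m/x,1/x]$, let $c^b$ be the queue that (4) would produce:

$$c^b(w)=\begin{cases}[c_n(t-1,w)-\theta a]^+,&w<b,\\ c_n(t-1,w)+\delta a,&w\ge b.\end{cases}$$

The resident's *demand curve* is

$$D_n(b)=rx-S_n(t-1)+\rho\int_{m/x}^{1/x}\mathbf 1\{T_x(w)>b\}\,\frac{c^b(w)}{T_x(w)}\,dw. \tag{10}$$

This is the service needed to reach the fraction $r$, plus a reserve against allowance that the clairvoyant may still hold. It is continuous and nonincreasing in $b$.

The MGCC computes a saddle point of

$$\sum_{n:\,\alpha_n(t)>0}\Big[\int_{m/A_n(t)}^{\mu_n}D_n(b)\,db-\mu_np_n\Big], \tag{11}$$

maximizing over $\mu_n\in[m/A_n(t),1/A_n(t)]$ and minimizing over $p\in\mathcal P(t)$. A saddle point exists because (11) is continuous, concave in $\mu$ and linear in $p$, and both domains are compact and convex. It has two properties.

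- **(E1)** The allocation $p$ maximizes $\sum_n\mu_np_n$ over $\mathcal P(t)$.
- **(E2)** If $D_n(\mu_n)>p_n$, then $\mu_n=1/A_n(t)$. If $D_n(\mu_n)<p_n$, then $\mu_n=m/A_n(t)$.

> **Algorithm 1: Scheduling with one virtual queue per bid level**
>
> Start with $A_n=S_n=0$ and $c_n\equiv0$. In each slot:
> 1. Observe the requests and $\mathcal P(t)$, and update each $A_n$.
> 2. Form the curves (10) for the requesting residents. Set $\mu_n=0$ for the others.
> 3. Find a saddle point $(\mu,p)$ of (11) and serve $p$.
> 4. Update each $S_n$, and update the queues by (4).

Each $c_n(t,\cdot)$ is a step function with at most $t$ breakpoints. Eliminating $\mu$ from (11) leaves a separable convex objective over $\mathcal P(t)$.

### C. Performance Analysis

**Lemma 4.** *Under Algorithm 1, for every $w_*>0$ and every slot with $\alpha_n(t)>0$,*

$$V_n(t)-V_n(t-1)\le\int_0^\infty o_n(t,w)H'(w)\,dw-H(\mu_n(t))\,p_n(t)+\delta\,\alpha_n(t)\,H\Big(\frac m{A_n(t)}\Big).$$

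*In all other slots, $V_n$ does not change.*

**Theorem 2.** *On every admissible input, Algorithm 1 satisfies the following for all $n$ and $t$.*

*(i) In the single-bus model with $\gamma>0$,*

$$S_n(t)\ge\Big(r-\frac{2\delta Nm}{\gamma}\Big)A_n(t).$$

*(ii) In the network model with $\gamma=0$,*

$$S_n(t)\ge(r-\delta NmL)A_n(t),$$

*provided that $L\ge1$ and each resident's cumulative request at time $t$ is at most $e^{L-1}$ times its first nonzero request.*

*Proof.* Fix $n$ and $t$ with $A_n(t)>0$, and take $w_*=1/A_n(t)$. Sum Lemma 4 over all residents $i$ and slots $\tau\le t$. Bound the shortfall terms by integrating Lemma 1 against $H'(w)\,dw$. This gives

$$\sum_iV_i(t)\le\sum_{\tau\le t}\sum_iH(\mu_i(\tau))\big(p_i^*(\tau)-p_i(\tau)\big)+\delta\sum_i\ \sum_{\tau\le t:\,\alpha_i(\tau)>0}\alpha_i(\tau)H\Big(\frac m{A_i(\tau)}\Big). \tag{12}$$

By (8) and the nonnegativity of the $V_i$, the left side is at least $r-S_n(t)/A_n(t)$.

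(i) On the set (2), property (E1) means that residents are served in decreasing order of their bids. Hence in each slot, for every $w>0$,

$$\sum_{i:\,\mu_i>w}p_i=\min\Big\{P,\sum_{i:\,\mu_i>w}\alpha_i\Big\}\ge\sum_{i:\,\mu_i>w}p_i^*.$$

Integrating against $H'(w)\,dw$ shows that the first sum on the right of (12) is nonpositive. Since $H$ is increasing, each resident's inner sum in the second term is at most

$$\int_0^\infty H(m/\xi)\,d\xi=m\int_0^\infty h(w)\,\frac{dw}{w}=\frac{2m}\gamma .$$

(ii) Now $H(w)=w$, so the first sum is nonpositive directly by (E1). Each resident's inner sum is $m\sum_\tau\alpha_i(\tau)/A_i(\tau)$. The first nonzero request contributes $m$, and each later one contributes at most $m\ln(A_i(\tau)/A_i(\tau-1))$. The total is at most $mL$. ∎

**Theorem 3.** *In the single-bus model, (1) holds for all $N\ge2$ and $0<\delta<1$. Algorithm 1 guarantees its left side, with parameters that depend only on $N$ and $\delta$. Consequently,*

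$$1\le\frac{1-\sigma^*}{1-\psi(u)}\le\frac{\ln N'+27}{\ln N}\qquad\text{and}\qquad e^{-9\lambda-3\sqrt{2\lambda}}\le\frac{\sigma^*}{\psi(u)}\le1. \tag{13}$$

*Proof.* The right side of (1) is Theorem 1. Below we use that $\psi$ is decreasing, that $1-\psi(s)\le s^2/2$, and that $\psi(s+s')\ge e^{-s'}\psi(s)$ for $s,s'\ge0$.

*Choice of parameters.* Write $m=e^{-\ell}$ and $\bar v=v(1)=\sqrt{\lambda^2+2\lambda\ell}$. Choose $\ell>0$ such that

$$\ell=\ln(40N)+2\ln(1+\ell)+2\lambda+2\bar v. \tag{14}$$

A solution exists because the right side is positive at $\ell=0$ and is $o(\ell)$ as $\ell\to\infty$. Put $\beta=\theta e^{-\bar v}$ and $\gamma=\beta/(10(1+\ell)^2)$. Equation (14) says that $40Nm(1+\ell)^2=\beta^2$, so $2Nm/\gamma=\beta/2$.

*The guarantee.* Since $\delta/\sqrt\theta=2\sinh(\lambda/2)\ge\lambda$, definition (5) gives $\theta-\kappa\ge\theta\psi(\bar v)$. Together with $\delta/\theta\ge\lambda+\lambda^2/2$, this yields

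$$\kappa\le\theta\bar v^2/2\le\delta(1+\ell).$$

Also $\gamma(1+\ell)\le0.1$, so $\rho\le e^{\gamma(1+\ell)}\le1+2\gamma(1+\ell)\le3$. Therefore

$$r\ge\theta-\kappa-5\delta\gamma(1+\ell)^2\ge\theta\psi(\bar v)-\delta\beta/2 .$$

By Theorem 2(i), the algorithm guarantees $\theta\psi(\bar v)-\delta\beta\ge\theta^2\psi(\bar v)$.

*Bounding $\bar v$.* We have $2\bar v\le2\lambda+2\sqrt{2\lambda\ell}\le10\lambda+\ell/4$ and $2\ln(1+\ell)\le\ell/4+2.5$. Substituting these in (14) gives

$$1+\ell\le14+2\ln N+24\lambda\le2(7+\ln N)e^{2\lambda}.$$

Using (14) again, $\ell\le\ln N'+6\lambda+2\bar v$. Let $u'=\sqrt{2\lambda\ln N'}$. Then $(\bar v-2\lambda)^2\le u'^2+17\lambda^2$, so $\bar v\le u'+7\lambda$. Hence $\theta^2\psi(\bar v)\ge\theta^9\psi(u')$, which proves (1).

*The outage ratio.* By (1), $1-\sigma^*\le1-\psi(u')+9\lambda\psi(u)$. The function $s\mapsto1-\psi(\sqrt{2s})$ vanishes at zero and has the decreasing derivative $e^{-\sqrt{2s}}$. Thus

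$$1-\psi(u')\le\frac{\ln N'}{\ln N}\,(1-\psi(u)).$$

Moreover, $1-\psi(u)\ge e^{-u}(u^2/2+u^3/6)\ge u^2\psi(u)/6$. Since $\lambda=u^2/(2\ln N)$, we get $9\lambda\psi(u)\le27(1-\psi(u))/\ln N$.

*The service ratio.* We have

$$\ln N'=\ln N+\ln7840+2\ln\Big(1+\frac{\ln N}7\Big)\le\big(\sqrt{\ln N}+3\big)^2.$$

So $u'\le u+3\sqrt{2\lambda}$, and the second part of (13) follows from (1). ∎

For the network model under the range condition of Theorem 2(ii), take $\gamma=0$ and choose $\ell$ to solve $\ell=\ln(NL)+\lambda+\bar v$. Then $NmL=\theta e^{-\bar v}$ and $(\bar v-\lambda)^2=2\lambda\ln(NL)+4\lambda^2$. The served fraction is therefore at least

$$\theta^2\psi(\bar v)\ge\theta^5\psi\big(\sqrt{2\lambda\ln(NL)}\big).$$

We do not know whether the dependence on $L$ is necessary in that model.

## IV. Numerical Study

We evaluate the proved bounds for $N=500$ and $\delta=0.07$, the default values in [1]. No simulation is involved.

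Here $u\approx0.950$, and the closed form in (1) gives $1-\sigma^*>0.245$. Using (9) directly gives more. The group sizes

$$1,\ 2,\ 5,\ 11,\ 23,\ 44,\ 78,\ 127,\ 192,\ 270,\ 352,\ 426,\ 478,\ 500$$

yield $1-\Gamma>0.297$, more than four times the contracted level.

In the other direction, Theorem 2(i) with $m=e^{-14}$ and $\gamma=0.003$ keeps every running outage fraction below $0.496$. This holds for all request sizes and all times. For requests in $\{0,1\}$ and one year of 15-minute slots, Theorem 2(ii) with $m=e^{-10}$ and $L=11.5$ improves the figure to $0.405$. The lower-order terms in (1) are thus still significant at this size.

## V. Related Work

The QoSE contract and its virtual queue are due to Huang, Mao and Nelms [1]. Debt-based scheduling for per-user delivery ratios was studied by Hou, Borkar and Kumar [3] in a stationary stochastic model. Neely [4] extended Lyapunov methods to arbitrary sample paths, comparing with schedules that meet the constraints within frames of fixed length. Condition (3) is weaker, because allowance may be saved for arbitrarily long. Mannor, Tsitsiklis and Yu [5] showed that sample-path constraints can put hindsight benchmarks out of reach in online learning. Li et al. [6] studied the cost of causality in resource procurement for power systems.

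The closest technical work is online load balancing. Azar, Naor and Rom [2] showed that the optimal randomized ratio for restricted assignment is $\ln N+O(1)$. Aspnes et al. [7] obtained $O(\log N)$ for unrelated machines with an exponential potential. The nested random sets in Theorem 1 come from [2] and from online matching [8]. In those problems the capacities are fixed. Under a QoSE contract, each request both enlarges the resident's allowance and caps its outage in that slot. This coupling leads to the geometric phases and to the function $\psi$.

For online max-min allocation with adversarial values, the best asymptotic ratio is $1/N$ [9]. In our model, equal division of the supply likewise guarantees $\theta/N$, and Theorem 3 improves this to $N^{-o(1)}$ for fixed $\delta$. Manshadi, Niazadeh and Rodilitz [10] study the minimum fill rate when one stock is rationed among agents who each arrive once. Cup games [11] bound absolute backlogs rather than fractions of a user's own demand. We know of no earlier tight bound for the problem of Section II-B.

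The design of (7) borrows two ideas. For $\gamma=0$, its kernel $\min\{1,b/T\}$ is the classical bound on the probability that a nonnegative martingale started at $b$ reaches $T$. Sharp bounds on the value of foresight for bounded martingales appear in Hill and Kertz [12]. Turning martingale inequalities into potentials for online algorithms is the Burkholder method of Foster, Rakhlin and Sridharan [13]. Our proofs do not rely on these results.

## VI. Conclusion

We bounded the best hard QoSE guarantee for a single-bus MG with divisible requests and a common tolerance, over all inputs that a clairvoyant without storage can serve within contract. The served fraction $(1+u)e^{-u}$ cannot be exceeded, even with finite storage. An algorithm with one virtual queue per bid level attains it within the factors in (13). The exact value for finite $N$ remains open, as does the comparison with a clairvoyant that operates storage.

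## Appendix A: Proof of Lemma 1

Drop the index $n$. If there is no shortfall at level $w$ up to time $t$, the claim is trivial. Otherwise, let $t'\le t$ be the last slot with $o(t',w)>0$. Then $c(t',w)=0$, and summing (4) gives

$$\sum_{\tau\le t}o(\tau,w)=\sum_{\tau\le t'}\mathbf 1\{\mu(\tau)>w\}\,\alpha(\tau)-\delta A(t').$$

By (3), $\delta A(t')\ge\sum_{\tau\le t'}\mathbf 1\{\mu(\tau)>w\}(\alpha(\tau)-p^*(\tau))$. Substituting this and using $p^*\ge0$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Put $k=\sqrt\theta/\lambda$. Since $dy/y=v\,dv/\lambda$ and $\psi'(v)=-ve^{-v}$,

$$\int_{y_1}^{y_2}\frac{dy}{T(y)}=k\big[\psi(v(y_1))-\psi(v(y_2))\big].$$

Also $v(T(y))^2=v(y)^2+2\lambda(v(y)+\lambda/2)$, so $v(T(y))=v(y)+\lambda$.

Let $s=v(Y)\ge\lambda$, and let $z$ be the point with $v(z)=s-\lambda$. Then $T(z)=Y$ and $z=Ye^{-s}/\sqrt\theta$. The first integrand in the lemma vanishes for $y\le z$, so the first integral is at most $\int_z^Y(1-Y/T(y))\,dy$. The left side of the lemma, divided by $Y$, is therefore at most

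$$\theta\Big[1-\frac{e^{-s}}{\sqrt\theta}-k\psi(s-\lambda)+k\psi(s)\Big]+\delta k\big[\psi(s)-\psi(v(1))\big].$$

Now use $\theta\psi(s-\lambda)=\psi(s)-\lambda e^{-s}$, $k\lambda=\sqrt\theta$ and $\theta+\delta=1$. All terms involving $s$ cancel, leaving $\theta-\delta k\psi(v(1))=\kappa$. ∎

## Appendix C: Proof of Lemma 3

Choose $U>\lambda$ with $\sum_{j\ge1}(U-j\lambda)^+=\ln N$. The sum is at most $U^2/(2\lambda)$, so $U\ge u$.

Let $J=\lfloor U/\lambda\rfloor$, $\nu_{-1}=0$, $\nu_0=1$, and $\nu_j=\nu_{j-1}e^{U-j\lambda}$ for $1\le j\le J$. Then $\nu_J=N$. Take $n_j=\lfloor\nu_j\rfloor$, and put $e_j=\nu_j-n_j\in[0,1)$ and $f_j=\theta^j/\nu_j$. The $f_j$ decrease, $f_1=e^{-U}$, and $e_{-1}=e_0=e_J=0$. Summation by parts gives

$$\begin{aligned}\frac{1-\Gamma}\delta&=\sum_{j=0}^J\theta^j\,\frac{n_j-n_{j-1}}{n_j}\ \ge\ \sum_{j=0}^Jf_j(n_j-n_{j-1})\\&=\sum_{j=0}^Jf_j(\nu_j-\nu_{j-1})-\sum_{j=1}^{J-1}e_j(f_j-f_{j+1}).\end{aligned}$$

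The last sum is at most $f_1$. Also $f_j\nu_j=\theta^j$, and $f_j\nu_{j-1}=e^{-U}$ for $j\ge1$. Hence

$$\Gamma\le\theta^{J+1}+\delta(J+1)e^{-U}.$$

Let $s=J+1-U/\lambda\in(0,1]$. Then $\theta^{J+1}=e^{-U}\theta^s\le e^{-U}(1-\delta s)$. Since $\delta\le\lambda$,

$$\Gamma\le e^{-U}\Big(1+\frac{\delta U}{\lambda}\Big)\le\psi(U)\le\psi(u).\qquad∎$$

## Appendix D: Proof of Lemma 4

A slot without a request leaves the resident's state unchanged. So let $a=\alpha_n(t)>0$, and let $\mu$, $p$ and $o$ be the bid, service and shortfall in this slot. Write $x,S,c,F,V$ for the quantities before the slot and $x_+,S_+,c_+,F_+,V_+$ for those after it.

Every earlier bid made with a request was at least $m/x$. Hence $c(w)=0$ for $w<m/x$, and (4) also gives $0\le c(w)\le\delta x$. For $w<\mu$, put

$$d(w)=c(w)-c_+(w)=\theta a-o(w)\in[0,\theta a].$$

This vanishes for $w<m/x_+$. For $w\ge\mu$ we have $c_+(w)-c(w)=\delta a$ and $o(w)=0$. Therefore

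$$\int_0^\infty o(w)H'(w)\,dw=\theta aH(\mu)-\int_{m/x_+}^{\mu}d(w)H'(w)\,dw. \tag{15}$$

Differentiating (7) gives $F_+'(b)=H'(b)Q(b)$ almost everywhere, where

$$Q(b)=rx_+-S_++\rho\int_{m/x_+}^{1/x_+}\mathbf 1\{T_{x_+}(w)>b\}\,\frac{c_+(w)}{T_{x_+}(w)}\,dw.$$

The function $Q$ is nonincreasing, is constant on $[0,m/x_+]$, and satisfies $Q(\mu)=D_n(\mu)-p$.

**Case 1: $Q(\mu)<0$.** By (E2), $\mu=m/x_+$. Then $Q<0$ everywhere, so $V_+=0\le V$. By (15), the right side of the lemma equals $H(\mu)(\theta a-p+\delta a)=H(\mu)(a-p)\ge0$. The lemma holds in this case.

**Case 2: $Q(\mu)\ge0$.** By (E2), either $Q(\mu)=0$ or $\mu=1/x_+$. In both situations $\mu$ maximizes $F_+$ on $[0,1/x_+]$. Since also $V\ge F(\mu)$, we have $V_+-V\le F_+(\mu)-F(\mu)$.

For $\xi>0$, let

$$G_\xi(w)=\frac{H(\min\{\mu,T_\xi(w)\})}{T_\xi(w)}\quad\text{for }w\in[m/\xi,1/\xi],$$

and let $G_\xi(w)=0$ otherwise. Put $G_0\equiv0$. Then

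$$F_+(\mu)-F(\mu)=\rho\int c\,(G_{x_+}-G_x)\,dw+\rho\int(c_+-c)\,G_{x_+}\,dw+H(\mu)(ra-p). \tag{16}$$

*The first integral.* It is zero if $x=0$. Otherwise fix $w$ with $c(w)>0$, so that $w\ge m/x$, and let $\xi$ run from $x$ to $x_+$.

- When $\xi$ passes $1/w$, the value $G_\xi(w)$ drops to zero and stays there.
- While $T_\xi(w)\ge\mu$, it decreases.
- While $T_\xi(w)<\mu$, it equals $h(T_\xi(w))$. Since $\partial_\xi\ln T_\xi(w)=wv'(\xi w)$ and $w\le T_\xi(w)e^{-v(\xi w)}$, for almost every such $\xi$,

$$\partial_\xi G_\xi(w)\le\gamma\,h(T_\xi(w))\,w\,v'(\xi w)\le\gamma H(\mu)\,e^{-v(\xi w)}v'(\xi w).$$

Using $c(w)\le\delta x\le\delta\xi$, we obtain

$$\int c\,(G_{x_+}-G_x)\,dw\le\delta\gamma H(\mu)\int_x^{x_+}\!\!\int_{m/\xi}^{1/\xi}e^{-v(\xi w)}\,\xi v'(\xi w)\,dw\,d\xi\le\delta\gamma aH(\mu). \tag{17}$$

*The second integral.* On $[m/x_+,1/x_+]$, let $g(w)=\min\{1,\mu/T_{x_+}(w)\}$. Then

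$$G_{x_+}(w)=h(\min\{\mu,T_{x_+}(w)\})\,g(w).$$

For $w\ge\mu$ this equals $h(\mu)g(w)$. For $m/x_+\le w<\mu$, both $\mu$ and $\min\{\mu,T_{x_+}(w)\}$ lie in $[w,w/m]$. Two applications of (6) then give

$$H'(w)-\rho G_{x_+}(w)\le H'(w)(1-g(w))\le\rho h(\mu)(1-g(w)).$$

Since $0\le d(w)\le\theta a$, it follows that

$$\begin{aligned}\rho\int(c_+-c)\,G_{x_+}\,dw+\int_{m/x_+}^\mu d(w)H'(w)\,dw&\le\rho a\,h(\mu)\Big[\theta\int_{m/x_+}^\mu(1-g)\,dw+\delta\int_\mu^{1/x_+}g\,dw\Big]\\&\le\rho\kappa aH(\mu).\end{aligned}\tag{18}$$

The last step is Lemma 2 with $y=x_+w$ and $Y=x_+\mu$.

Insert (17) and (18) into (16), and recall from (5) that $r+\rho(\kappa+\delta\gamma)=\theta$. We get

$$V_+-V\le H(\mu)(\theta a-p)-\int_{m/x_+}^\mu d(w)H'(w)\,dw.$$

By (15), the right side equals $\int_0^\infty o(w)H'(w)\,dw-H(\mu)p$. The remaining term in the lemma is nonnegative, which completes the proof. ∎
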